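# Technical Note—Hung's Pivot Bound for the Assignment Problem Is Tight

Claude

*Autonomous unpublished manuscript*

Hung's primal simplex algorithm solves an $n\times n$ assignment problem with integer costs in at most $n^3\ln\Delta$ pivots, where $\Delta$ is the initial optimality gap. We show that this bound cannot be improved by more than a constant factor. For all large $n$ and all $D$ with $n^5\le D\le\exp(n)$, we construct a problem and a starting basis with $\Delta\le D$ for which the algorithm makes $\Omega(n^3\ln D)$ pivots, however ties are broken. In particular, it can make $\Omega(n^4)$ pivots.

---

WE DETERMINE the worst case of the simplex algorithm of Hung [1983] for initial gaps ranging from polynomial to exponential size. Hung's bound is the product of two estimates. There are at most $(n-1)^2$ degenerate pivots at an extreme point, by an argument of Cunningham [1979], and there are $O(n\ln\Delta)$ extreme points. One might expect the second estimate to be loose, or the two not to be attainable together. Our example attains both, up to constant factors, in a single run.

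Later work obtained better bounds by changing the pivot rule. Orlin [1985] gave an $O(n^2\log n\Delta)$ bound for Dantzig's rule, and Ahuja and Orlin [1992] a similar one for a scaling rule. Sharp quadratic bounds are known for the primal method of Akgül [1993] and for an exterior point method (Papamanthou et al. [2008]). Hansen et al. [2014] proved an $\Omega(n^2)$ lower bound for Dantzig's rule on shortest paths. Le Bodic et al. [2018] showed that the logarithm of the costs is needed in the analysis of bit scaling on 0/1 polytopes. We know of no earlier lower bound for Hung's algorithm.

## 1. THE ALGORITHM

We use the alternating path (A-P) bases of Barr et al. [1977]. Such a basis is a spanning tree rooted at origin 1. Each origin has one child, the destination assigned to it, which it *holds*. Each origin but the root also has a *parent* destination.

The *price* of destination $j$ is $p(j)=-v_j$, and its *offer* to origin $a$ is $c_{aj}+p(j)$. Offers along basic arcs equal the dual variable $u(a)$, and $u(1)=0$. The reduced cost of $(a,j)$ is its offer minus $u(a)$.

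Hung's algorithm scans the origins $2,\ldots,n$ cyclically, resuming after the origin of the last entering arc. A scanned origin $a$ finds the lowest offer among destinations that are not its descendants. If this is less than $u(a)$, then $a$ *moves*: that destination becomes its parent. This is a degenerate pivot, and it lowers all prices and values $u$ in the subtree of $a$ equally.

When no origin can move, the basis is *degenerate-pivot-free*, and an arc $(a,j)$ of most negative reduced cost enters, unless the basis is optimal. Origin $a$ takes $j$. Each origin between them takes its former parent, so that this part of the path is reversed. All prices below $a$ rise equally.

## 2. THE EXAMPLE

In each of $K$ phases, one long pivot puts about $N$ origins on expensive arcs. Separate pivots then take them off, one at a time. The next phase reuses the same nodes with costs 100 times smaller. The difficulty is to keep the algorithm from using the cheap arcs too early.

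Let $K\ge2$, $N\ge K+3$ and $n\ge70N$. Put

$$N_k=N+2(K-k),\quad \tau=100N^2,\quad \sigma=10\tau,\quad \delta_k=10^6N^3\,100^{K+1-k},$$

$$\kappa(l)=(K+3-l)^2,\quad a(i,k)=\delta_k+2\sigma(i-1),\quad \rho(i,k)=\sum_{l=k}^{K}\bigl(a(i,l)+\tau-\kappa(l+1)\bigr).$$

Then $N_1\le3N$ and $3\sigma N_1<\delta_{K+1}/100$. Also $\delta_k\le\rho(i,k)\le2\delta_k$ for $k\le K$ and $i\le N_1$.

The *stations* are the destinations $B_m$, $8\le m\le4N_1+K+3$, and $K$ further destinations $C(1,1),\ldots,C(1,K)$. For $i\ge2$ write $C(i,k)=B_{4i+k}$, so that $C(i,k+4)=C(i+1,k)$.

The table gives the origins and their *listed* arcs, with costs in brackets. It also introduces the other destinations. The indices range over $1\le k\le K$ and $1\le i<N_k$.

| Origin | Listed arcs |
|---|---|
| root | $A_{K+1}\,[10\delta_{K+1}]$ |
| $e_k$ | $A_k\,[13\delta_k]$; $A_{k+1}\,[3\delta_k+10\delta_{k+1}]$; $C(2,k-1)\,[0]$ |
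| $s_k$ | $S_k\,[0]$; $A_k\,[0]$; $Z\,[3\sigma]$ |
| $t_k$ | $C(1,k)\,[0]$; $S_k\,[0]$; $Z\,[2\sigma]$ |
| $o_k$ | $W_k\,[0]$; $Z\,[\tau]$; $A_{k+1}\,[6\delta_{k+1}]$ |
| $r_{i+1}$ | $C(i+1,1)\,[\rho(i+1,1)]$; $C(i+1,k+1)\,[\rho(i+1,k+1)]$ |
| $y(1,k)$ | $Y(1,k)\,[0]$; $Z\,[\tau]$; $A_{k+1}\,[\delta_k-\sigma-\tau+10\delta_{k+1}]$; $C(N_{k+1},k+1)\,[\delta_k-\sigma-\tau-2\delta_{k+1}]$ |
| $y(i,k)$, $i\ge2$ | $Y(i,k)\,[0]$; $Z\,[\tau]$; $C(i-1,k)\,[a(i,k)-\sigma-\tau]$ |
| $w(i,k)$ | $H(i,k)\,[0]$; $Z\,[\tau]$; $Y(i,k)\,[\tau]$; $C(i,k)\,[a(i,k)]$; if $i=1$, $A_k\,[8\delta_k]$ |
| $f(i,k)$ | $C(i+1,k+1)\,[\kappa(k+1)]$; $C(i+1,k+3)\,[\kappa(k+3)]$; $Z\,[\tau]$; $H(i,k)\,[\tau]$; $W_k\,[\tau]$; if $i\ge2$, $L(C(i-1,k))\,[2\tau]$; if $i=1$, $C(N_{k+1},k+1)\,[2\tau]$ |
| one *relay* per station $C$ | $L(C)\,[0]$; $C\,[0]$; $Z\,[15\tau]$ |
| $q_j$, $1\le j\le N$ | $Q_j\,[0]$; $Q_{j-1}\,[0]$, where $Q_0=Z$; every station $[2N]$ |
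| each $z$ | its own destination $[0]$; $Q_j\,[N-j]$ for $1\le j\le N$; every station $[N]$ |
| each $g$ | $Z\,[0]$; every station $[0]$ |

Nodes are reused as follows. In $f(i,k)$, $o_k$ and $W_k$, only $k$ modulo 2 matters. In $y(i,k)$, $Y(i,k)$, $w(i,k)$ and $H(i,k)$ with $i\ge2$, only $k$ modulo 4 matters. An origin has the arcs listed under all of its names. The first two arcs of $f(i,k)$ are its *$\kappa$-arcs*.

Unlisted arcs cost $5n$ times the largest listed cost. They have positive reduced cost in any basis of listed arcs, so we ignore them.

Initially each origin other than a $g$ holds its first listed destination, for its least index $k$. There is one $g$ to hold $Z$ and one for each remaining station. A destination held by a $g$ is *empty*, and we do not distinguish assignments that differ by permuting the $g$'s. Apart from the $z$'s there are at most $66N$ origins. We take enough $z$'s, at least $N$, to make the total $n$.

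The origins are numbered in the order

$$\text{root};\ \ e_1,\ldots,e_K;\ \ \text{all }y(1,\cdot);\ \ \text{all }z;\ \ q_N,\ldots,q_1;\ \ \text{all }g;\ \ \text{relays};\ \ \text{all }t;\ \ \text{all }s;\ \ \text{both }o,$$

followed by *cells* $1,\ldots,N_1$. Cell $i$ contains those of the following that exist, in order: the $y(i,\cdot)$ if $i\ge2$; $r_i$; the $w(i,\text{even})$; $f(i,\text{even})$; the $w(i,\text{odd})$; $f(i,\text{odd})$.

**The schedule.** Phase $k$ consists of shift $k$, followed by the releases $(i,k)$ for $i=N_k-1,\ldots,1$.

- *Shift $k$:* $e_k$ takes $C(2,k-1)$, $s_k$ takes $A_k$, and $t_k$ takes $S_k$. For $i<N_k$, $w(i,k)$ takes $C(i,k)$, $f(i,k)$ takes $H(i,k)$, and $r_{i+1}$ takes $C(i+1,k+1)$. Station $C(N_k,k)$ becomes empty.
- *Release $(i,k)$:* $w(i,k)$ takes $H(i,k)$, and $f(i,k)$ takes $C(i+1,k+3)$. Station $C(i,k)$ becomes empty.

The stations $C(2,k-1)$ and $C(i+1,k+3)=C(i+2,k-1)$ are empty when needed. For $k=1$ they are empty initially, and otherwise they were emptied in phase $k-1$.

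Let $x(1,0)$ be the initial assignment. For $2\le k\le K$ and $0\le h<N_{k-1}$, let $x(k,h)$ be the assignment when only $h$ releases remain before shift $k$. We will follow the algorithm as far as $x(K,0)$.

An origin of type $e$, $r$ or $f$ is *retired* after its last scheduled reassignment. In $x(k,h)$, the stations $B_m$ with $m\le k+6$ are held by retired $e$'s. We need two more facts.

**(P1)** The $\kappa$-arcs of $f(i,k)$ end only at $C(j,k+1)$ with $2\le j\le N_k$, at $C(j,k-1)$ with $2\le j<N_{k-1}$, and at $B_m$ with $m\le k+5$. Indeed, an arc to $C(i+1,l)$ requires $i<N_{l-3}$. Adding 4 to $l$ adds 1 to $j$ but lowers this limit by 8.

**(P2)** A station listed with index $l$ for an $e$, $r$, $w$ or $y$ changes hands in shift $l$, so no retired origin holds it before then. Also, $C(N_l,l)$ stays empty after shift $l$, since later phases take $C(j,l)$ only for $j<N_l$.

**The trunk.** The *trunk* of $x(k,h)$ is the path that begins

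$$\text{root},\,A_{K+1},\,e_K,\,A_K,\ldots,e_k,\,A_k,\,s_k,\,S_k,\,t_k,\,C(1,k),$$

continues for $i=1,\ldots,N_k-1$ with

$$w(i,k),\,H(i,k),\,f(i,k),\,C(i+1,k+1),\,r_{i+1},\,C(i+1,k),$$

and ends, for $i=1,\ldots,h$, with the *stack*

$$y(i,k-1),\,Y(i,k-1),\,w(i,k-1),\,C(i,k-1).$$

Its last node is the *foot*, whose price we denote by $b$. Along the trunk,

$$\begin{aligned}
&p(A_l)=-10\delta_l,\qquad u(e_l)=3\delta_l,\qquad p(H(i,k))=-9\delta_k,\\
&p(C(i,k))=-10\delta_k-2\sigma(i-1),\qquad p(C(i+1,k+1))=-9\delta_k+\tau-\kappa(k+1),\\
&p(C(i,k-1))=p(C(N_k,k))-2\delta_k-\sigma i.
\end{aligned}$$

Thus $b>-13\delta_k$. Every other trunk price is at least $b+\sigma$, and those above $C(N_k,k)$ are at least $b+2\sigma$. The origins from $s_k$ to $r_{N_k}$ have $u<0$. On the stack, $u(w(i,k-1))=u(y(i,k-1))+\tau$ lies between $87\delta_k$ and $100\delta_k$, and increases by $\sigma$ with $i$.

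## 3. THE NUMBER OF PIVOTS

Call an origin *settled* if its assigned arc is a cheapest one of its arcs. The price of its destination is then at least that of its parent. For a retired origin the inequality is strict, and for a retired $e$ or $r$ in $x(k,h)$ the difference is at least $\delta_{k-1}$.

Every origin off the trunk is settled, apart from the $f(i,k-1)$ with $i\le h$ and the members of

$$F=\{f(i,k+1):h<i<N_{k+1}\}\qquad(F=\emptyset\text{ if }k=K).$$

Here $f(i,k+1)$ holds $C(i+1,k+2)$. Put $\lambda=2(K+1-k)$ and $m^*=4(h+1)+k+2$.

**LEMMA 1.** *In a basis for $x(k,h)$ that contains the trunk, the following hold.*

(a) *The $H(i,k-1)$, $i\le h$, are leaves of price at least $b-\tau$. All other prices are at least $b$.*

(b) *Let $j$ be any other destination off the trunk. Let $j'$ be an ancestor destination of $j$, not held by $F$, with no trunk origin between them. Then $p(j)\ge p(j')-\tau/2$. Moreover $p(j)\ge p(j')$ unless $j'=C(i,k)$ with $i<N_k$.*

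(c) *If $B_m$ is held by $F$, then $p(B_m)>b+\lambda(m-m^*)$.*

*Proof.* If a member of $F$ holds $B_m$ and is joined to its parent $B_{m'}$ by a $\kappa$-arc, then

$$p(B_m)-p(B_{m'})=\lambda(m-m')+(m-m')^2.\tag{1}$$

Any two stations $B_m,B_{m'}$ satisfy $\lambda|m-m'|+\kappa(k+2)\le27N^2<\tau/2$.

From a station $B_m$ held by $F$, go up to the first destination $d$ not held by $F$, summing (1) along the way. By (P1) there are three cases.

- The last arc costs at least $\tau$. Then $p(B_m)>p(d)+\tau/2$.
- It is a $\kappa$-arc and $d=B_{m'}$ with $m'\le m^*$. Then $p(B_m)>p(d)+\lambda(m-m^*)$.
- It is a $\kappa$-arc and $d=C(i,k)$ with $i<N_k$. Then $p(B_m)>p(d)-\tau/2>b+\tau$.

The destinations in (a) are leaves because their only other neighbors are on the trunk. All remaining origins off the trunk are settled. Induction down the tree gives the three statements. ∎

Call an origin off the trunk *small* if $u\le b+3\tau$. By Lemma 1(b), a small origin is below the foot. Similarly, a relay with $u\le b+17\tau$ is below $C(N_k,k)$.

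A basis for $x(k,h)$ is *regular* if:

**(R1)** It contains the trunk.

**(R2)** Every $g$ has $u\le b+2\tau$, and every relay has $u\le b+17\tau$. Both $o$'s, all $f(i,k-1)$ with $i<N_{k-1}$ (if $k\ge2$), and all members of $F$ are small.

**(R3)** Each $t_l$ with $l>k$ has parent $Z$. Each $y(i,k)$ with $2\le i<N_k$ is small or has parent $C(i-1,k)$. Each $w(i,l)$ off the trunk with $l\equiv k\pmod2$ is small or has parent $A_l$.

Our starting basis consists of $x(1,0)$ and its trunk, with the foot as parent of every $g$, $q$ and $z$, and with $Z$ as parent of all other origins off the trunk. It is a regular A-P basis.

**LEMMA 2.** *Degenerate pivots preserve regularity.*

*Proof.* We first show that no trunk origin can move. By (R2) and (R3), $Z$ is below the foot. So is every station off the trunk whose holder is not retired.

Consider the nonbasic arcs from a trunk origin of type $e$, $r$, $w$ or $y$ to stations. Those of future shifts end at its descendants, by (P2) and the identity $C(i,l+4)=C(i+1,l)$. Those of earlier phases cost at least $50\delta_k$, and at least $50\delta_{k-1}$ for a stack origin. Their offers are too high.

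The other arcs are checked as follows.

- For $w(i,k)$, the destination $Y(i,k)$ is a descendant unless $y(i,k)$ has parent $C(i-1,k)$ or $A_{k+1}$. In those cases its offer is $u(w(i,k))+\sigma$ or is positive, respectively. The offer of $A_k$ to $w(1,k)$ is $-2\delta_k>u(w(1,k))$.
- For $f(i,k)$, the destinations $W$ and $L$ are descendants. So are its other destinations $H$, except those whose holders have parent $A_l$, and these have price above $-\delta_k$. Its arcs of cost $2\tau$ to stations end at descendants by (P2).
- By (P1), a nonbasic $\kappa$-arc of $f(i,k)$ that does not end at a descendant ends either at a station of a retired $e$, whose price is positive, or at an earlier $C(j,k+1)$. The latter has the price of $C(i+1,k+1)$ and a higher arc cost.
- For $w(i,k-1)$ on the stack, $H(i,k-1)$ is a descendant. Also $A_{k-1}$ is below $w(1,k-1)$, since the path up from it reaches $Z$ or $C(1,k-1)$. The offer of $A_k$ to $y(1,k-1)$ exceeds that of its parent.

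Thus (R1) persists. So does (R2), because no $u$ increases.

A $y$ or $w$ off the trunk is small after being scanned. Either the offer $p(Z)+\tau$ is available to it, or $Z$ is its descendant and Lemma 1(b) applies. Finally, $t_l$ with $l>k$ does not move, since $p(S_l)\ge\min\{p(Z)+3\sigma,\,p(A_l)\}>p(Z)+2\sigma$. ∎

**LEMMA 3.** *At a regular degenerate-pivot-free basis for $x(k,h)$:*

(a) *Every $g$, $q$ and $z$ has $u=b$. The parent of a $g$ is empty or is the foot. Every $o$, $y$ and $w$ off the trunk has parent $Z$. Every $f$ off the trunk has $u\le b+\tau$, and every relay has $u\le b+15\tau$.*

(b) *The next pivot is release $(h,k-1)$ if $h\ge1$, and shift $k$ if $h=0$.*

(c) *If $h=0$, the parent of a member of $F$ is $Z$ or is held by a member of $F$ in a later cell.*

*Proof.* (a) Each $g$ has an offer $b$ from the foot. Nonempty stations other than the foot have price above $b$, so only $g$'s lie between $Z$ and the foot. Hence the offer of $Z$ is available to every other adjacent origin off the trunk. The statements now follow from the costs, by induction on $j$ for $q_j$.

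(b) Off the trunk, only retired $e$'s and $r$'s have $u>b+3\sigma$. Their descendant origins are therefore again retired $e$'s and $r$'s. All of these are settled, so their arcs to descendants have nonnegative reduced cost. Their other arcs do too, since the basis is degenerate-pivot-free.

If $h=0$, then $e_k$ has strictly the largest $u$ among the remaining origins. Its only nonbasic listed arc has offer $b$, the least possible. This arc enters, giving shift $k$.

Let $h\ge1$ and $f=f(h,k-1)$. The empty station $B_{m^*}=C(h+1,k+2)$ offers $b+\kappa(k+2)$ to $f$. By (P1), each cheaper arc of $f$ ends on the trunk at a price of at least $b+\sigma$, or at a station $B_m$ held by $F$. In the second case the saving in arc cost is less than $\lambda(m-m^*)$. By Lemma 1(c), $B_{m^*}$ is therefore the parent of $f$.

It follows that $H(h,k-1)$ offers less than $b$ to $w(h,k-1)$. The only other offers below $b$ go to $w(i,k-1)$ with $i<h$. They are at least $b-\tau$, while $u$ is smaller there by at least $\sigma$. Since $w(h,k-1)$ has the largest $u$ among the remaining origins, its arc to $H(h,k-1)$ enters. This gives the release.

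(c) By (a) and (P1), the parent is $Z$ or is held by $F$. Suppose that the holder $f$ of $B_m$ has a parent of smaller subscript. Go up until $Z$ or some $B_v$ with $v>m$ is reached, and let $B_x$ be the preceding station. By (1), $p(B_m)>p(B_x)+\lambda(m-x)$.

If $Z$ is reached, this gives $u(f)>b+\tau$, contrary to (a). Otherwise (1) gives

$$p(B_m)>p(B_v)+\lambda(m-v)+(m-v)^2.$$

For $t\ge1$, the origin $f(i,k+1)$ has a $\kappa$-arc to $C(i+1+t,k+2)$ exactly when $k-1+4t\le K$ and $i<N_{k-1+4t}$. This condition survives the replacement of $(i,t)$ by $(i+1,t-1)$. Hence $f$, like the holder of $B_x$, has an arc to $B_v$. It could move there, a contradiction. ∎

The next result shows that every release is followed by a long stall.

**THEOREM 1.** *Let $h\ge1$. From a regular degenerate-pivot-free basis for $x(k,h)$, the algorithm makes one nondegenerate pivot and at least $N^2$ degenerate pivots, and reaches a regular degenerate-pivot-free basis for $x(k,h-1)$.*

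*Proof.* Let $f=f(h,k-1)$, and let $b'$ be the price of the new foot. The release raises the old foot and its descendants by more than $99\delta_k$ and places them below $f$.

If $h\ge2$, then $b'=b+10\tau$. The relay of the new foot already has that station as parent, because $Z$ offered it $b+15\tau$. This relay's destination offers $b'+2\tau$ to $f$. If $h=1$, the new foot itself makes that offer.

The only origins scanned before $f$ are other $w(h,l)$ with $l\equiv k-1\pmod2$. If one of them leaves the subtree of $f$, its destination has price at least $b'+\delta_K$. The remaining nonbasic arcs of $f$ that leave its subtree end at trunk stations of price at least $b'+\sigma$, by (P1), or at stations of retired $e$'s and $r$'s. So $f$ accepts the offer $b'+2\tau$.

The empty destinations now have price $b'+2\tau-\kappa(k+2)$. The origins named in (R2) and (R3), other than $f$ and the relay just mentioned, have kept their values relative to this price. By Lemma 3(a) the basis is regular, and by Lemma 2 it stays so.

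The $z$'s and $q$'s are scanned before the $g$'s, while all $Q_j$ have price above $b'+2N$. All of them move to the new foot. The $g$'s are scanned next, and the price of $Z$ falls to $b'$.

In each later pass just one more $Q_j$ falls from $b'+2N$ to $b'$, because the $q$'s are scanned in decreasing order. After $Q_j$ falls, every $z$ moves to it for the offer $b'+N-j$. Thus each $z$ moves at least $N$ times. ∎

The last step adapts the familiar bad scanning order for the Bellman–Ford method. We now show that the algorithm builds the next trunk after a shift.

**THEOREM 2.** *Let $k<K$. From a regular degenerate-pivot-free basis for $x(k,0)$, the algorithm makes shift $k$ and then reaches a regular basis for $x(k+1,N_k-1)$ by degenerate pivots.*

*Proof.* Write $\delta=\delta_{k+1}$. After the shift all prices below $e_k$ are at least $3\delta_k$, with equality for empty destinations. We follow two passes, the first beginning at $e_{k+1}$.

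*First pass.* The following happens before the cells are reached.

- Each $y(1,l)$ with $l\ge k$ moves to $A_{l+1}$.
- No $e$, $z$, $q$, $g$ or relay moves, and no $t_l$ with $l>k$ moves. Origin $t_k$ moves to $Z$.
- Each $s_l$ with $l>k$ moves to $A_l$.
- Origins $o_k$ and $o_{k+1}$ move to $A_{k+1}$ and $A_{k+2}$, giving $p(W_k)=-4\delta$ and $p(W_{k+1})>-\delta$.

Call the origins in the next table *builders*. The index satisfies $i<N_k$ in the first three lines and $i<N_{k+1}$ in the others. We prove, by induction on the scanning order, that they move as shown.

| Builder | New parent | New price of its destination |
|---|---|---|
| $y(i,k)$ | $C(i-1,k)$, or $A_{k+1}$ if $i=1$ | $a(i,k)-\sigma i-\tau$ |
| $w(i,k)$ | $Y(i,k)$ | $-\sigma i$ |
| $f(i,k)$ | $W_k$ | $-4\delta$ |
| $w(i,k+1)$ | $C(i,k+1)$, or $A_{k+1}$ if $i=1$ | $-2\delta$ |
| $f(i,k+1)$ | $H(i,k+1)$ | $-2\delta+\tau-\kappa(k+2)$ |
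| $r_{i+1}$ | $C(i+1,k+2)$ | $-3\delta-2\sigma i$ |

Three observations hold as long as the table has been obeyed.

**(A)** Empty destinations, the $C(1,l)$ with $l>k$, and the destinations of unscanned builders have price at least $3\delta_k$. This is because none of their ancestors has moved. On the reversed path, each cell origin is scanned before the cell origins above it. For the $f(i,k+1)$ the same is true by Lemma 3(c). The other builders have parent $Z$.

**(B)** All prices are at least $-10\delta$. Outside the subtree of $o_k$, every station, $L$ and $H$ has price above $-3.5\delta$. To see this, go up through settled origins to the destination of a builder or to some $A_l$ with $l>k$. Among the destinations directly below these $A_l$, only $W_k$, the $A$'s and the leaves $S_l$ can have price below $-2\delta$. Before cell $N_k$, the subtree of $W_k$ contains only origins $f(j,k)$ and their leaves.

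**(C)** Consider the $y$'s and $w$'s that are not builders and whose index has the parity of $k+1$. For $3\le i<N_{k+1}$, $y(i,k+1)$ moves to $C(i-1,k+1)$. Those $y(1,l)$ and $w(1,l)$ with $l>k$ move to $A_{l+1}$ and $A_l$, respectively, and their destinations have price above $-\delta$. All the others keep parent $Z$. Indeed, their arcs to stations and $A$'s either cost at least $50\delta_k$ or end at a station covered by (A).

Now take a builder of type $y$, $w$ or $r$. By (P2), its arcs to stations for later phases end at destinations covered by (A). Its arcs for earlier phases cost at least $50\delta_k$, or at least $\delta_k$ for an $r$. The offer in the table is below $2\delta_k$, and is negative for an $r$. By (A) and (B), it beats all these arcs, $Z$, and the present parent.

Two comparisons remain for these types. The arc from $w(1,k)$ to $A_k$ costs $8\delta_k$ and is rejected. By (C), $Y(i,k+1)$ offers at least $-2\delta+\sigma$ to $w(i,k+1)$ and is rejected too.

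For $f(i,k)$, the offer $-4\delta+\tau$ of $W_k$ is the lowest, by (B).

For $f(i,k+1)$, the offer of $H(i,k+1)$ is $-2\delta+\tau$. Its other offers are higher:

- $Z$, $W_{k+1}$ and its other destinations $H$ have price above $-\delta$, by (A) and (C).
- Its destinations $L$ belong to stations that, before the shift, were empty, held by a $t$ or a retired $e$, or of the form $C(j,k+1)$ on the trunk. Their relays therefore have parents covered by (A). For $i=1$, its arcs of cost $2\tau$ are covered by (P2) and (A).
- By (P1), its $\kappa$-arcs end at stations $C(j,k)$, of price above $-\delta$; at stations of retired $e$'s, of positive price; or at stations $C(j,k+2)$. Of the last kind, those with $j>i+1$ are covered by (A). Those with $j\le i$ have the price in the table and an arc cost above $\kappa(k+2)$.

This completes the induction.

*Second pass.* Origin $e_k$ does not move, since its arc to $A_k$ is too costly. No $e_l$ with $l>k$ moves, since its station is empty or held by a builder, and so is its descendant.

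Next $y(1,k)$ moves to $C(N_{k+1},k+1)$. The new foot $C(N_k-1,k)$ now has a price $\beta<-5\delta$. By the argument for (B), no station is cheaper, and every station of price below $-4\delta$ lies below $y(1,k)$. Hence all $g$'s come to lie below the new foot, with $u=\beta$. All relays then have $u\le\beta+15\tau$ and lie below $y(1,k)$.

Origin $t_{k+1}$ moves to $S_{k+1}$, of price $-10\delta$. Later $t$'s stay with $Z$, and $s_{k+1}$ stays with $A_{k+1}$. Both $o$'s move to $Z$, so each $f(i,k)$ has $u=\beta+2\tau$.

In cell 1, $w(1,k)$ cannot move, because its nonbasic arcs end at descendants. A move of $f(1,k)$ leaves it below $y(1,k)$, and a $w$ that is not a builder can move only to $Z$. When $w(1,k+1)$ is scanned, it moves to $C(1,k+1)$ and lowers its subtree by $7\delta$.

The new trunk is now complete, with $b=\beta-7\delta$. The values just found give (R2). The parents of the later $t$'s, together with (C), give (R3). ∎

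**THEOREM 3.** *There is a constant $c>0$ with the following property. For all sufficiently large $n$ and all $D$ with $n^5\le D\le\exp(n)$, there are an $n\times n$ assignment problem with nonnegative integer costs and a starting A-P basis with $\Delta\le D$ on which Hung's algorithm visits at least $cn\ln D$ extreme points and makes at least $cn^3\ln D$ pivots, however ties are broken.*

*Proof.* Take $N=\lfloor n/70\rfloor$ and $K=\lfloor(\ln D)/100\rfloor$. For large $n$ we have $2\le K\le N-3$. The costs are nonnegative, so $\Delta$ is at most the initial cost. Hence

$$\Delta\le14\delta_1+6N\delta_1+6N^3\le10^7N^4\,100^K\le n^4D^{1/20}\le D.$$

By Lemma 2 and Theorems 1 and 2, the algorithm follows the schedule through the first $K-1$ phases. None of the proofs depends on how ties are broken. These phases contain at least $(K-1)N$ releases, each followed by at least $N^2$ degenerate pivots. ∎

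## 4. CONCLUSION

Hung's Theorem 3 bounds the number of pivots by $n^3\ln\Delta$ for integer costs, $n\ge3$ and $\Delta\ge2$, from any A-P basis. The worst case over problems and starting bases with $\Delta\le D$ is therefore $\Theta(n^3\ln D)$ throughout $n^5\le D\le\exp(n)$. At the two ends of this range it is $\Theta(n^3\log n)$ and $\Theta(n^4)$. The factor $n$ between Hung's bound and Orlin's bound for Dantzig's rule thus reflects a real difference between the rules.

The example uses a particular starting basis and numbering of the origins. We do not know whether larger gaps can force more than order $n^4$ pivots.
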